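\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\sloppy
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\eps}{\varepsilon}
\newcommand{\class}{\mbox{$\Theta_2$P}}
\newcommand{\sigmatwo}{\mbox{$\Sigma_2$P}}
\newcommand{\bbb}{{\mathbb{B}}}
\newcommand{\Top}{\mathrm{top}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Ext}{\mathrm{Ext}}

\title{{\bf Uniqueness in 0-1 programming problems\\with small coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether an optimization problem with small numbers has exactly one optimal solution can be
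decided in {\class}, the class of parallel access to NP.
It has been open since the 1980s whether such questions, in particular the uniqueness of a
maximum clique, are complete for this class.
We prove completeness unconditionally under non-uniform many-one reductions, and under
randomized many-one reductions with exponentially small error.
Assuming a hardness hypothesis from derandomization, we prove completeness under ordinary
deterministic many-one reductions.
The results cover cliques, cuts, maximum satisfiability, and quadratic 0-1 programs with
coefficients in $\{-1,0,1\}$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Write $\bbb=\{0,1\}$. A symmetric integer matrix $A$ defines the quadratic 0-1 program
\begin{equation}
\label{eq:qua}
\min_{x\in\bbb^n}~~ x^TAx,
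\end{equation}
and a hyperbolic 0-1 program with $r$ ratios asks for
\begin{equation}
\label{eq:hyp}
\max_{x\in\bbb^n}~~ \sum_{j=1}^r\frac{a_{j0}+\sum_{i=1}^na_{ji}x_i}{b_{j0}+\sum_{i=1}^nb_{ji}x_i}.
\end{equation}
Their best-known special cases, such as maximum clique and maximum cut, have small coefficients.
We are interested in the difficulty of recognizing that such an instance has exactly one
optimal solution.

\paragraph{Uniqueness with large numbers.}
For numbers written in binary the matter is well understood.
Papadimitriou \cite{Pa84} proved that uniqueness of the optimum is $\Delta_2$P-complete for the
Travelling Salesman Problem (TSP) and for the knapsack problem.
Deineko, Klinz \& Woeginger \cite{DKW} proved the same for (\ref{eq:qua}), even for a product of
two linear functions, and for (\ref{eq:hyp}) with $r=1$.
Their instances need huge coefficients: with coefficients in unary, both special cases are easily
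solved by dynamic programming.

\paragraph{Uniqueness with small numbers.}
If the objective values are polynomially bounded integers, then the uniqueness question drops into
the class $\class=\mathrm{P}^{\mathrm{NP}[O(\log n)]}$.
Is it complete for that class?
For the maximum clique problem this question goes back to Papadimitriou \& Zachos \cite{PZ}.
Kadin \cite{Kadin} showed that it is {\class}-complete to decide whether all optimal assignments
of a maximum satisfiability instance satisfy the same \emph{set of clauses}, and left open the
corresponding question for uniqueness of the \emph{assignment}.
Buhrman \& Thierauf \cite{BT} constructed an oracle relative to which the clique question has a
negative answer.
Ryzhikov, Wolter \& Zakharyaschev \cite{RWZ} still report the problem as open in 2026.

The obstacle is that exponentially many tied solutions must be separated with polynomially many
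objective values.
The isolation techniques of Valiant \& Vazirani \cite{VV} and of Mulmuley, Vazirani \& Vazirani
\cite{MVV} go part of the way.
Small random weights give a randomized reduction with inverse polynomial error; compare
Chen \& Toda \cite{ChenToda}.
However, under any distribution of small weights some pair of 0-1 vectors is tied with inverse
polynomial probability.
Repetition does not help, as a many-one reduction must output a single instance.
Hence this approach does not even give a non-uniform reduction.
Chang, Kadin \& Rohatgi \cite{CKR} show how strongly the meaning of randomized completeness can
depend on the error probability.

\paragraph{Our results.}
We show that deciding whether a graph has a unique maximum clique is {\class}-complete in each of
the following three senses.
\begin{itemize}
\item[(R)] It is complete under randomized polynomial time many-one reductions with one-sided error
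$2^{-p(n)}$, where $n$ is the input length and $p$ is any prescribed polynomial.
\item[(N)] It is complete under error-free many-one reductions computed by polynomial size circuits.
\item[(D)] If Hypothesis~\ref{hy:hard} holds, then it is complete under deterministic polynomial
time many-one reductions.
\end{itemize}
Statements (R) and (N) are unconditional.
Statement (D) is conditional, and by \cite{BT} no relativizing proof can do without an assumption.
Our hypothesis says that a {\sigmatwo}-oracle and advice cannot speed up all deterministic
computations by an arbitrary power.
A pseudorandom generator alone does not yield (D).
The main additional ingredient is an isolation procedure that is fed a list of seeds, and that
succeeds even if all but one of them are chosen by an adversary.

The same three statements hold for Kadin's problem, for maximum cut, for the TSP with unary
distances, and for (\ref{eq:qua}) and (\ref{eq:hyp}) with coefficients in $\{-1,0,1\}$ (and two
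variables per ratio).
More generally, they hold for the sums of terms from any fixed finite set of pseudo-Boolean
functions, apart from three explicit exceptional cases.

Section~\ref{sec:prel} collects the tools.
Section~\ref{sec:clique} proves (R) and (N), Section~\ref{sec:det} proves (D), and
Section~\ref{sec:appl} treats the other problems.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Technical preliminaries}
\label{sec:prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A problem lies in {\class} if and only if it can be solved in polynomial time with one round of
parallel queries to the satisfiability problem \cite{BH,He}.
A \emph{bounded program} is a Boolean circuit of fan-in at most two with one feasibility output
and $W$ value outputs.
An input is feasible if it sets the feasibility output to~$1$, and its value is the number of value
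outputs that it sets to~$1$.
The goal is to find a feasible input of maximum value.
Uniqueness of the optimum of a bounded program is decidable in {\class}: for every $j\le W$ we ask
whether there is a feasible input of value at least $j$, and whether there are two of them.

The following two lemmas are routine.
The second one is the census argument used by Krentel \cite{Krentel} and Kadin \cite{Kadin}.

\begin{lemma}
\label{le:graph}
From a bounded program with at least one feasible input, one can compute in polynomial time a graph
whose maximum cliques are in bijection with the optimal solutions of the program.
\end{lemma}
\proof
For every input and every gate we create a group of vertices of weight $W+1$, one for each
assignment to its wires that is consistent with the gate.
At the gate that computes the feasibility output we only keep the assignments with output~$1$.
For every value output we add a vertex of weight~$1$, which stands for setting this wire to~$1$.
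Two vertices are adjacent if their assignments do not contradict each other.

A clique contains at most one vertex per group, and the cliques that consist of one vertex from
every group correspond to the feasible inputs.
Such a clique exists, and it outweighs every clique that misses a group.
Adding all compatible vertices of weight~$1$ raises its weight by the value of the input.
Hence the heaviest cliques correspond to the optimal solutions.
Finally we replace every vertex of weight $\omega$ by $\omega$ pairwise adjacent copies.
A maximum clique contains all copies of a vertex or none.
\qed

\begin{lemma}
\label{le:census}
For every problem $X$ in {\class} there is a strictly increasing polynomial $s(n)\ge n$ with the
following property.
From an instance $w$ one can compute in polynomial time circuits for two functions
$c_w:\bbb^s\to\{0,\ldots,s\}$ and $v_w:\bbb^s\to\bbb$, where $s=s(|w|)$, such that every
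maximizer $x$ of $c_w$ has $v_w(x)=1$ if $w\in X$ and $v_w(x)=0$ if $w\notin X$.
\end{lemma}
\proof
Compute the formulas that the algorithm for $X$ submits to its oracle.
A vector $x$ lists one truth assignment for each formula, and surplus bits are ignored.
Let $c_w(x)$ count the formulas that are satisfied by their assignments.
Let $v_w(x)$ be the output of the algorithm when exactly these formulas are reported to be
satisfiable.
For a maximizer of $c_w$ this report is correct.
\qed

\bigskip
Throughout, $Y_w$ denotes the set of maximizers of $c_w$.
A \emph{ranking} with $K$ levels is a function $\ell:\bbb^n\to\{0,\ldots,K-1\}$.
For $Y\subseteq\bbb^n$, we let $\Top(Y,\ell)$ be the set of those elements of $Y$ that maximize
$\ell$ over $Y$.
Logarithms are to base~$2$.

We identify $\bbb^n$ with the field $\GF(2^n)$, which can be constructed deterministically in time
polynomial in $n$ \cite{Shoup}.
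A random polynomial of degree less than $t$ takes independent uniform values at any $t$ or fewer
distinct points.
Now let $n=ka$, and cut $x\in\bbb^n$ into $k$ blocks $x_1,\ldots,x_k$ of $a$ bits each.
Let $x_{>i}$ result from $x$ by overwriting its first $i$ blocks with zeros.
A polynomial $h$ over $\GF(2^n)$ \emph{predicts block $i$ of $x$} if the first $a$ bits of
$h(x_{>i})$ equal $x_i$.
Recovering the blocks in the order $x_i,x_{i-1},\ldots,x_1$ shows the following.

\begin{observation}
\label{ob:decode}
If $h_j$ predicts block $j$ of $x$ for $j=1,\ldots,i$, then $x$ is determined by
$h_1,\ldots,h_i$ and $x_{>i}$.
\qed
\end{observation}

The rest of this section is only needed for statement (D).

\begin{hypothesis}
\label{hy:hard}
There is an $\eps\in(0,1)$ such that the following holds for every time-constructible function $T$
with $2^n\le T(n)\le2^{2^n}$ for large $n$.
Some language in $\mathrm{DTIME}(T(n))$ is not decided correctly on infinitely many input lengths
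by any deterministic machine with a {\sigmatwo}-oracle, running time $T(n)^\eps$, and
$2^{\eps n}$ bits of advice.
\end{hypothesis}

For $T(n)=2^n$ this is the usual assumption that exponential time requires oracle circuits of
exponential size, as in Klivans \& van Melkebeek \cite{KvM}.
Hypotheses of this form with larger time bounds are those of Korten \& Santhanam \cite{KS}; their
basic version has an NP-oracle where we need a {\sigmatwo}-oracle.
Each of our reductions invokes the hypothesis for just two time bounds.

\begin{proposition}
\label{pr:BR}
(Bellare \& Rompel \cite{BR})\\
Let $t\ge4$ be even, and let $Z$ be a sum of $t$-wise independent random variables with values in
$[0,1]$. If $Z$ has mean $\mu>0$, then
$\Pr[\,|Z-\mu|\ge\mu\,]\le8\,\big((t\mu+t^2)/\mu^2\big)^{t/2}$.
\qed
\end{proposition}

\begin{proposition}
\label{pr:KvM}
(Klivans \& van Melkebeek \cite{KvM})\\
Fix an oracle, and suppose that some language in $\mathrm{DTIME}(2^{O(n)})$ requires oracle circuits
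of size $2^{\Omega(n)}$ for all large $n$.
Then there are maps $\bbb^{O(\log S)}\to\bbb^S$, computable in time polynomial in $S$, whose output
on a random argument cannot be distinguished from a uniform string with advantage above $1/4$ by
oracle circuits of size $S$.
\qed
\end{proposition}

\begin{proposition}
\label{pr:GUV}
(Guruswami, Umans \& Vadhan \cite{GUV})\\
For all $F\ge2\nu$ there is a map $\Ext:\bbb^F\times\bbb^{O(\log F)}\to\bbb^\nu$, computable
uniformly in polynomial time, with the following property.
If $\tau$ is uniform on a set of at least $2^{2\nu}$ strings and $y$ is independent and uniform,
then $\Ext(\tau,y)$ has statistical distance at most $1/4$ from the uniform distribution.
\qed
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness of the unique maximum clique problem}
\label{sec:clique}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
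We do not try to isolate a single element of $Y_w$.
Instead we use nested hashing, as in \cite{VV}, to leave only a few elements on the top level.
This can be done with exponentially small error.
The \emph{set} of all these elements then serves as the unique optimal solution.
Passing from few witnesses to sets of witnesses is a familiar device; see
Cai \& Hemachandra \cite{CH}.

\begin{lemma}
\label{le:few}
In time polynomial in $s$ and $m$ one can sample a circuit for a ranking $\ell$ of $\bbb^s$ with
$s+1$ levels, such that every $Y\subseteq\bbb^s$ satisfies
$\Pr[\,|\Top(Y,\ell)|>m\,]\le s\,2^{-m}$.
\end{lemma}
\proof
Use $s$ blocks of one bit each, and pick independent random polynomials $h_1,\ldots,h_s$ of degree
less than $m$.
Let $\ell(x)$ be the largest $i\ge0$ such that $h_j$ predicts block $j$ of $x$ for all $j\le i$, and
let $Y_i=\{x\in Y:\ell(x)\ge i\}$.
Observation~\ref{ob:decode} gives $|Y_s|\le1$.
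Hence $|\Top(Y,\ell)|>m$ implies that $|Y_{i-1}|>m$ and $Y_i=\emptyset$ for some $i\in\{1,\ldots,s\}$.

Fix $i$ and $h_1,\ldots,h_{i-1}$ with $|Y_{i-1}|>m$.
If two elements of $Y_{i-1}$ agree in $x_{>i}$, then by Observation~\ref{ob:decode} they differ in
bit $i$, and one of them is certain to lie in $Y_i$.
Otherwise any $m$ elements of $Y_{i-1}$ enter $Y_i$ independently with probability $1/2$ each.
In both cases $Y_i$ is empty with probability at most $2^{-m}$.
\qed

\begin{lemma}
\label{le:pack}
Let $X$ be in {\class}.
From an instance $w$, a circuit for a ranking $\ell$ of $\bbb^s$ with $K$ levels, and the numbers
$K$ and $m$ in unary, one can compute in polynomial time a graph $G$ with the following properties.
If $w\notin X$, then $G$ has at least two maximum cliques.
If $w\in X$ and $|\Top(Y_w,\ell)|\le m$, then $G$ has exactly one maximum clique.
\end{lemma}
\proof
We build a bounded program.
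Its feasible solutions are the pairs $(S,\beta)$ such that
\begin{itemize}
\item $S\subseteq\bbb^s$ satisfies $1\le|S|\le m$, and $c_w$ and $\ell$ are constant on $S$;
\item $\beta$ is a bit, and $\beta=0$ if the smallest element $x$ of $S$ has $v_w(x)=1$.
\end{itemize}
A set is encoded by listing its elements in increasing order and repeating the last one until $m$
slots are filled. Thus every pair has exactly one encoding.
The value of $(S,\beta)$ is
\begin{equation}
\label{eq:value}
m\,\big(K\,c_w(x)+\ell(x)\big)+|S|, \qquad\mbox{where $x\in S$.}
\end{equation}
This value is polynomially bounded, and it orders the solutions lexicographically by the triple
$(c_w(x),\ell(x),|S|)$.
Hence every optimal solution has $S\subseteq\Top(Y_w,\ell)$.
If $w\notin X$, then $v_w$ vanishes on $S$, and $(S,0)$ and $(S,1)$ are both optimal.
If $w\in X$, then $\beta=0$ is forced; if moreover $|\Top(Y_w,\ell)|\le m$, then the last term in
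(\ref{eq:value}) forces $S=\Top(Y_w,\ell)$.
Now apply Lemma~\ref{le:graph}.
\qed

\bigskip
Let us feed the ranking of Lemma~\ref{le:few} into Lemma~\ref{le:pack}.
For $m=s+p(|w|)$ the resulting reduction never errs on $w\notin X$, and it errs with probability at
most $2^{-p(|w|)}$ on $w\in X$.
Next take $m=2s$.
The ranking depends on $w$ only through its length, and there are at most $2^s$ instances of that
length.
The probability that the reduction errs on at least one of them is at most $2^s\cdot s\,2^{-2s}<1$.
Hence one ranking works for all of them, and it can be wired into a circuit.
This proves (R) and (N).

\begin{theorem}
\label{th:main}
Deciding whether a graph has a unique maximum clique is {\class}-complete under many-one reductions
computed by polynomial size circuits.
For every polynomial $p$, it is also {\class}-complete under randomized polynomial time many-one
reductions with one-sided error $2^{-p(n)}$.
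\qed
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness under deterministic reductions}
\label{sec:det}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A pseudorandom generator replaces the random ranking by a list of rankings, most of which work.
We do not know which ones, and we must output a single graph.
Applying the rankings one after another fails for two reasons: their numbers of levels multiply, and
a bad ranking may select exactly those elements on which a good one ties.
In this section we merge polylogarithmically many seeds at polynomial cost, and then show that
Hypothesis~\ref{hy:hard} provides a list that is short enough.

The merging procedure is built from two kinds of steps.
The first kind gives short names to the elements of a small set.
It uses the powering construction of Alon, Goldreich, H{\aa}stad \& Peralta \cite{AGHP}.

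\begin{lemma}
\label{le:name}
Let $b\ge4$ and $L\ge\max\{s,5\}$.
The strings $\sigma$ of $4bL$ bits describe polynomial time computable maps
$u_\sigma:\bbb^s\to\bbb^b$ with the following property.
If $Y\subseteq\bbb^s$ and $|Y|\le2^{b/2}$, then for all but a $2^{-L}$ fraction of the strings
$\sigma$ no $L$ elements of $Y$ have the same image under $u_\sigma$.
\end{lemma}
\proof
Read $\sigma$ as a pair $\alpha,\beta\in\GF(2^{2bL})$, and read $x\in\bbb^s$ as an integer.
For $0\le j<b$, bit $j$ of $u_\sigma(x)$ is the inner product $\langle\alpha^{bx+j},\beta\rangle$
modulo~$2$.
A non-empty sum of distinct such bits has the form $\langle P(\alpha),\beta\rangle$ for a non-zero
polynomial $P$ of degree less than $b2^s$.
The expectation of $(-1)^{\langle P(\alpha),\beta\rangle}$ equals the probability that
$P(\alpha)=0$, which is at most $b2^s/2^{2bL}\le2^{-bL}$.

That $L$ given points have the same image means that $b(L-1)$ linearly independent sums of bits
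vanish.
Averaging the above expectation over all linear combinations of these sums shows that this has
probability at most $2^{-b(L-1)}+2^{-bL}\le2^{1-b(L-1)}$.
There are at most $2^{bL/2}$ choices for the points, so the total probability is at most
$2^{1-b(L/2-1)}\le2^{5-2L}\le2^{-L}$.
\qed

\bigskip
The second kind of step is a version of Lemma~\ref{le:few} that cannot be spoilt by additional
polynomials.
Let $n=ka$ and $L\ge3$.
A \emph{pool} is a sequence of $Q$ polynomials over $\GF(2^n)$ of degree less than $2L$, and a
\emph{batch} is a sequence of $kn+1$ such polynomials.
A pool defines a ranking with $k+1$ levels: $\ell(x)$ is the largest $i$ such that each of the
blocks $1,\ldots,i$ of $x$ is predicted by some member of the pool.
The \emph{path} of $x$ lists, for each of these blocks, the index of the first member that
predicts it.
We pad every path with zeros to $k\lceil\log Q\rceil$ bits.

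\begin{lemma}
\label{le:pool}
Let $Y\subseteq\bbb^n$.
All but a $2^{-L}$ fraction of the batches have the following property: for every pool that contains
the batch, at most $32L\,2^a$ elements of $\Top(Y,\ell)$ have the same path.
\end{lemma}
\proof
For $1\le i\le k$ and arbitrary polynomials $h_1,\ldots,h_{i-1}$ of degree less than $2L$, consider
the set of all $x\in Y$ for which $h_j$ predicts block $j$ whenever $j<i$.
We call this set an \emph{$i$-cell}, and we call it \emph{large} if it has more than $32L\,2^a$
elements.
There are at most $2^{2Lnk}$ choices of $i$ and $h_1,\ldots,h_{i-1}$.

Fix a large $i$-cell, and group its elements according to $x_{>i}$.
By Observation~\ref{ob:decode}, the members of a group have distinct blocks $x_i$.
Let $h$ be a random polynomial of degree less than $2L$.
For each group consider the indicator of the event that $h$ predicts block $i$ of one of its members.
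These indicators are $2L$-wise independent, and the mean of their sum is $2^{-a}$ times the size of
the cell, which exceeds $32L$.
By Proposition~\ref{pr:BR} with $t=2L$, they all vanish with probability at most
$8\,(1/16+1/256)^L\le2^{-2L}$.
Thus all polynomials of a random batch fail on this cell with probability at most $2^{-2L(kn+1)}$.
We conclude that, with probability at least $1-2^{-2L}$, for every $i$ every large $i$-cell contains
an element whose block $i$ is predicted by a member of the batch.

Take such a batch and any pool that contains it.
If the top level of $Y$ is $k$, then the path determines the element by Observation~\ref{ob:decode}.
Otherwise the top level is $i-1$ for some $i\le k$, and the top elements with a given path lie in an
$i$-cell defined by members of the pool.
If this cell were large, it would contain an element of $Y$ of level at least $i$, a contradiction.
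\qed

\bigskip
From now on we write $\lambda=\lceil\log s\rceil$.
The next lemma is the heart of the argument.

\begin{lemma}
\label{le:merge}
For every integer $d\ge1$ there are polynomially bounded numbers $R$, $K$, $m$, computable in time
polynomial in $s$, and a polynomial time algorithm that turns $1^s$ and a list of $D=\lambda^d$
strings from $\bbb^R$ into a circuit for a ranking $\ell$ of $\bbb^s$ with $K$ levels, such that the
following holds for all large $s$.
Call $\rho\in\bbb^R$ \emph{good for} $Y\subseteq\bbb^s$ if every list that contains $\rho$ yields
$|\Top(Y,\ell)|\le m$.
Then for every $Y$, all but a $2^{-2s}$ fraction of the strings in $\bbb^R$ are good for $Y$.
\end{lemma}
\proof
The algorithm performs a sequence of steps, each of which consumes a fresh segment of every string
in the list.
In every step, the parameter $L$ equals $3s$ plus the total number of bits that the earlier steps
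have consumed from all $D$ strings.
\begin{itemize}
\item A \emph{naming step} with parameter $b$ reads $D$ segments $\sigma_1,\ldots,\sigma_D$ as in
Lemma~\ref{le:name}. It gives every $x\in\bbb^s$ the new name
$u_{\sigma_1}(x)\cdots u_{\sigma_D}(x)$ of $Db$ bits.
\item A \emph{ranking step} with parameters $k$ and $a$ applies to names of $n=ka$ bits.
It reads $D$ batches and joins them into a pool of size $Q=D(kn+1)$.
It records for every $x$ a \emph{digit}, namely the level of the name of $x$ with respect to
this pool.
\end{itemize}
The ranking $\ell$ orders $\bbb^s$ lexicographically by the sequences of digits, with earlier digits
more significant.

The steps are scheduled in two phases.
Let $z_0=s$ and $z_{i+1}=\lceil z_i^{3/4}\rceil$, and let $r$ be the first index with
$z_r\le\lambda^{d+1}$.
The first phase has rounds $i=0,\ldots,r-1$.
Round $i$ consists of a naming step with $b=2z_i^4$, followed by a ranking step with $k=z_i^2$ and
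$a=2Dz_i^2$.
The second phase starts with a naming step with $b=2z_r^4$.
Then, as long as the names have $n>\lambda$ bits, it pads them to $k=\lceil n/\lambda\rceil$ blocks
of $a=\lambda$ bits, performs a ranking step, and replaces every name by its path.

We first bound the parameters, which depend only on $s$ and $d$.
Implied constants may depend on $d$, and $s$ is large.
The second phase starts with names of $\lambda^{O(1)}$ bits, so that $\log Q=O(\log\lambda)$.
Each repetition shortens the names from $n$ bits to
$\lceil n/\lambda\rceil\,\lceil\log Q\rceil\le n/\sqrt\lambda$ bits.
Hence this phase has $O(1)$ steps.
A naming step multiplies $L$ by $1+4Db$, and a ranking step multiplies it by $1+2Dn(kn+1)$.
These factors are $z_i^{O(1)}$ in round $i$, because $D\le z_i$, and they are $\lambda^{O(1)}$ in the
second phase.
Since $z_{i+1}\le z_i^{4/5}$ for $i<r$, we have
\begin{equation}
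\label{eq:product}
z_0z_1\cdots z_{r-1} ~\le~ s^5.
\end{equation}
Therefore all values of $L$, and with them the string length $R$, are at most some
$L^*=s^{O(1)}$.
The number $K$ of levels is the product of the numbers $k+1$ over all ranking steps, and by
(\ref{eq:product}) it is polynomial as well.
In particular, $\ell$ can be evaluated in polynomial time.

Now fix $Y$.
At any moment, the \emph{survivors} are the elements of $Y$ whose sequence of digits so far is
lexicographically largest.
The final survivors form $\Top(Y,\ell)$.
Before each step, the survivors and their names are determined by the $L-3s$ bits consumed earlier.
For every setting of these bits we mark some segments for the current step.
In a ranking step, we mark the exceptional batches of Lemma~\ref{le:pool} for the set of names of
the survivors.
In a naming step, we mark the exceptional strings of Lemma~\ref{le:name} for the set of survivors,
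provided that there are at most $2^{b/2}$ survivors.
Over all settings, at most a fraction $2^{L-3s}\cdot2^{-L}=2^{-3s}$ of the segments for this step
gets marked.
There are fewer than $s$ steps, so all but a $2^{-2s}$ fraction of the strings $\rho$ have no marked
segment.
We show that such a string is good for $Y$.

Consider any list that contains $\rho$.
We claim that there are at most $2^{z_i^4}$ survivors after the first $i$ rounds.
This is clear for $i=0$.
If it holds for some $i<r$, then after the naming step of round $i$ fewer than $L^*$ survivors share
a name, since this already holds for the part of the name contributed by $\rho$.
After the ranking step the surviving names have at most $Q^k$ different paths, and at most
$32L^*2^a$ of these names share a path.
As $\log Q=O(\lambda)$, the logarithm of the number of survivors is now at most
\[
2\log L^*+5+z_i^2\log Q+2Dz_i^2 ~=~ O(\lambda^dz_i^2).
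\]
Since $z_i>\lambda^{d+1}$, this is at most $z_i^3\le z_{i+1}^4$, which proves the claim.

By the claim for $i=r$, fewer than $L^*$ survivors share a name after the naming step of the second
phase.
Each of the $O(1)$ repetitions multiplies the maximum number of survivors with a common name by at
most $32L^*2^\lambda$.
In the end there are at most $2^\lambda$ names.
Hence the number of final survivors is bounded by some $m=s^{O(1)}$ that depends only on $s$ and $d$.
\qed

\bigskip
It remains to produce a short list.
The following lemma composes two generators, in the manner of Chen \& Tell \cite{ChenTell} and
Korten \& Santhanam \cite{KS}; its second stage uses an idea of Sipser \cite{Sipser}.
We include a proof because we need an exponent $d$ that does not depend on the sets to be avoided.

\begin{lemma}
\label{le:list}
Under Hypothesis~\ref{hy:hard} there is an integer $d\ge1$ with the following property.
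Let $R=R(s)$ be polynomially bounded and computable in time polynomial in $s$.
Let the sets $Z_s\subseteq\bbb^R$ have density at most $1/4$ for large $s$, and let
$\{(1^s,\rho):\rho\in Z_s\}$ be in {\sigmatwo}.
Then one can compute, in time polynomial in $s$, a list of $\lambda^d$ strings from $\bbb^R$ that
for all large $s$ contains a string outside $Z_s$.
\end{lemma}
\proof
A circuit can be supplied as advice and then evaluated.
Hence the hypothesis for $T(n)=2^n$ implies the assumption of Proposition~\ref{pr:KvM} for a
{\sigmatwo}-complete oracle.
Membership in $Z_s$ is tested by an oracle circuit of polynomial size.
We thus obtain a map $\Gen:\bbb^\nu\to\bbb^R$ with $\nu=O(\lambda)$, computable in time polynomial in
$s$, such that $Z'=\Gen^{-1}(Z_s)$ has density at most $1/2$.

Let $q=\lceil2/\eps\rceil$, $n=q\lceil\log\lambda\rceil$ and $F=2^n$.
Then $\lambda^q\le F\le(2\lambda)^q$, and $F\ge2\nu$ for large $s$.
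With $\Ext$ as in Proposition~\ref{pr:GUV}, every $\tau\in\bbb^F$ defines the list of all strings
$\Gen(\Ext(\tau,y))$.
This list has length $F^{O(1)}\le\lambda^d$, where $d$ depends only on $\eps$, and we fill it up by
repetitions.
Let $E$ be the set of those $\tau$ whose list lies entirely in $Z_s$.
For $\tau\in E$ the value $\Ext(\tau,y)$ always lies in $Z'$, so Proposition~\ref{pr:GUV} gives
$|E|<2^{2\nu}=s^{O(1)}$.

With a {\sigmatwo}-oracle we can write down all of $Z'$ in time polynomial in $s$.
Given this table, membership in $E$ is decidable in polynomial time, and so prefix search with
NP-queries lists all of $E$.
Thus there is a constant $\gamma_0$ such that an oracle machine, given $s$ and the position of a
string in the sorted set $E$, finds any requested bit of that string in time $s^{\gamma_0}$.

Choose an integer $\gamma>\gamma_0/\eps$, and take the language that Hypothesis~\ref{hy:hard}
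provides for
\[
T(n) ~=~ 2^{\gamma\,2^{\lfloor n/q\rfloor}}.
\]
For our value of $n$ we have $s^\gamma\le T(n)\le(2s)^{2\gamma}$.
Hence the truth table $\tau\in\bbb^F$ of this language at length $n$ is computable in time polynomial
in $s$.
We output the list defined by $\tau$.
If $\tau\in E$, then the above machine decides the language at length $n$ in time
$s^{\gamma_0}\le T(n)^\eps$.
Its advice consists of $s$ and the position of $\tau$; these are $O(\lambda)$ bits, and hence at most
$\lambda^2\le2^{\eps n}$ bits for large $s$.
By the hypothesis this happens for only finitely many $n$, and therefore for only finitely many $s$.
\qed

\bigskip
Now let $X$ be a problem in {\class}.
Take $d$ from Lemma~\ref{le:list}, and then take $R$, $K$, $m$ from Lemma~\ref{le:merge}.
Let $Z_s$ consist of the strings $\rho\in\bbb^R$ that fail to be good for $Y_w$ for at least one
instance $w$ with $s(|w|)=s$.
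For large $s$, this set has density at most $2^s\cdot2^{-2s}$.
Moreover $\rho\in Z_s$ holds if and only if there \emph{exist} such an instance $w$, a list that
contains $\rho$, and $m+1$ distinct vectors with a common value of the pair $(c_w,\ell)$, such that
for \emph{all} $x\in\bbb^s$ the pair $(c_w(x),\ell(x))$ is lexicographically at most this value.
This is a {\sigmatwo}-condition.

On input $w$, our reduction computes the list of Lemma~\ref{le:list}, turns it into a ranking by
Lemma~\ref{le:merge}, and outputs the graph of Lemma~\ref{le:pack}.
For large $s$ the list contains a string that is good for $Y_w$, so that $|\Top(Y_w,\ell)|\le m$ and
the output is correct.
The finitely many short instances are handled by a table.
This proves (D).

\begin{theorem}
\label{th:det}
If Hypothesis~\ref{hy:hard} holds, then deciding whether a graph has a unique maximum clique is
{\class}-complete under deterministic polynomial time many-one reductions.
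\qed
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness of 0-1 programming with small coefficients}
\label{sec:appl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
All reductions in this section are deterministic and preserve the number of optimal solutions, so
they transfer (R), (N) and (D).
All target problems can be written as bounded programs after scaling and shifting the objective, so
their uniqueness questions lie in {\class}.
By passing to the complement graph, we start from the maximum independent sets of a graph $G=(V,E)$.
We may assume that $G$ has edges and no isolated vertices: deleting isolated vertices and adding a
disjoint path on three vertices does not change the number of maximum independent sets.

Consider the quadratic function
\begin{equation}
\label{eq:f}
f(x) ~=~ 2\sum_{ij\in E}x_ix_j-\sum_{i\in V}x_i.
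\end{equation}
It has the form (\ref{eq:qua}), where $A$ is the adjacency matrix minus the identity matrix.
If $x_i=x_j=1$ for an edge $ij$, then setting $x_i=0$ strictly decreases $f$.
Hence the minimizers of $f$ are exactly the maximum independent sets.
Next, 0-1 variables satisfy
\[
-2x_ix_j ~=~ 4\cdot\frac{x_i}{1+x_j}+4\cdot\frac{-x_i}{1}.
\]
By repeating terms we can thus write $-f$ in the form (\ref{eq:hyp}), with coefficients in
$\{-1,0,1\}$, positive denominators, and at most two variables per ratio.

For maximum satisfiability we introduce a new variable $z$.
We take the unit clauses $z$ and $x_i$ for $i\in V$, and for every edge $ij$ the clauses
$\bar x_i\vee\bar x_j$, $\bar x_i\vee\bar x_j\vee z$ and $\bar x_i\vee\bar x_j\vee\bar z$.
The number of satisfied clauses is $3|E|+z-f(x)$.

For maximum cut we add to $G$ a complete bipartite graph with sides $P$ and $P'$ of size
$M=3|E|+|V|+1$ each.
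We join every $i\in V$ to one vertex of $P$ and to $\deg_G(i)$ vertices of $P'$.
A cut that does not separate all of $P$ from all of $P'$ misses at least $M$ edges between them,
which is more than all other edges can make up for.
For the remaining cuts, let $x_i=1$ if $i$ lies on the side of $P'$.
The size of the cut then is $M^2+2|E|-f(x)$.

For the TSP we start with a directed ring that has one link for every vertex and every edge of $G$.
The link of vertex $v$ consists of two parallel arcs $v^+$ and $v^-$, and the link of edge $e=uv$
consists of three parallel arcs $e_u$, $e_v$, $e_0$.
Whenever $v\in e$, we require that exactly one of $e_v$ and $v^-$ is used.
The Hamiltonian cycles that obey these requirements correspond bijectively to the independent sets
$I=\{v:\mbox{$v^+$ is used}\}$.
The requirements are enforced one after another by the standard exclusive-or gadget.
It replaces two arcs $(a,b)$ and $(c,d)$ by new nodes $p,q,r$, by arcs in both directions between $p$
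and $q$ and between $q$ and $r$, and by the arcs $(a,p)$, $(r,b)$, $(c,r)$, $(p,d)$.
A Hamiltonian cycle must run either through $a,p,q,r,b$ or through $c,r,q,p,d$.
In later requirements, $(r,b)$ and $(p,d)$ take over the roles of the two old arcs.
In the end no parallel arcs are left.
We make the graph undirected by splitting every node into a path with an entry, a middle and an exit
vertex; let $N$ be the resulting number of vertices.
The edges $v^+$ get length~$1$, all other edges length~$2$, and all non-edges length $2N+1$.
The tour for $I$ has length $2N-|I|$, and every tour that uses a non-edge is longer.

We summarize these reductions; cuts and tours are regarded as sets of edges.

\begin{theorem}
\label{th:list}
For each of the following problems, uniqueness of the optimal solution is {\class}-complete in the
senses {\rm(R)}, {\rm(N)} and {\rm(D)}:
\begin{itemize}
\item quadratic 0-1 programming with matrix entries in $\{-1,0,1\}$;
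\item hyperbolic 0-1 programming with coefficients in $\{-1,0,1\}$, positive denominators, and at
most two variables per ratio;
\item maximum independent set, minimum vertex cover and maximum cut in simple unweighted graphs;
\item unweighted maximum satisfiability with at most three literals per clause;
\item the symmetric TSP with distances written in unary. \qed
\end{itemize}
\end{theorem}

Now let $\Gamma$ be any fixed finite set of integer-valued functions of 0-1 variables.
A \emph{$\Gamma$-program} minimizes a sum of terms $g(x_{i_1},\ldots,x_{i_r})$ with $g\in\Gamma$;
variables and terms may be repeated.
There are three easy cases.
\begin{itemize}
\item[(i)] All functions in $\Gamma$ are invariant under complementing all variables.
Then the optimum is never unique.
\item[(ii)] All functions in $\Gamma$ are submodular.
Then uniqueness is decidable in polynomial time: we find a minimizer \cite{GLS}, and then minimize
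again with each variable in turn fixed at the opposite value.
\item[(iii)] All functions in $\Gamma$ are minimized by the all-zero vector $\mathbf0$, or all are
minimized by the all-one vector $\mathbf1$.
Then one optimal solution is known, and uniqueness lies in coNP.
\end{itemize}
Suppose that none of these cases applies.
We use gadgets of the kind that Cohen, Cooper, Jeavons \& Krokhin \cite{CCJK} use for classifying
the optimization problem.
For $g\in\Gamma$ and a 0-1 vector $a$, let $g_a(u,v)$ arise from $g$ by putting $u$ at the zeros of
$a$ and $v$ at the ones of $a$.
We first construct a $\Gamma$-program $\psi(u,v)$ whose only minimizer is $(0,1)$.
Let $M$ be a large constant.

If some $g\in\Gamma$ has $g(\mathbf0)<g(\mathbf1)$, we choose $g'\in\Gamma$ and $a$ with
$g'(a)<g'(\mathbf0)$, and take $\psi=Mg(u,\ldots,u)+g'_a(u,v)$.
The case where some $g$ has $g(\mathbf1)<g(\mathbf0)$ is symmetric.
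Otherwise some $g\in\Gamma$ has a minimizer $a$ with $g(a)<g(\mathbf0)=g(\mathbf1)$.
Then $g_a$ is minimized at $(0,1)$, possibly at $(1,0)$, and nowhere else.
As (i) fails, there are $g'\in\Gamma$ and $b$ with $g'(b)<g'(\mathbf1-b)$, and we take
$\psi=Mg_a+g'_b$.

Up to additive constants, $\psi(x,1)$ equals $\gamma_1x$ and $\psi(0,x)$ equals $-\gamma_2x$, for
positive integers $\gamma_1$ and $\gamma_2$.
As (ii) fails, fixing all but two variables of a suitable function in $\Gamma$ gives
$\gamma_3xy$ plus an affine function with integer coefficients, where $\gamma_3>0$.
With the constants $0$ and $1$ at hand we can therefore express $\gamma_1\gamma_2\gamma_3f(x)$, up to
an additive constant, by polynomially many terms.
We replace these constants by the variables $u$ and $v$, and add polynomially many copies of
$\psi(u,v)$ to force $(u,v)=(0,1)$.
The minimizers of the resulting program correspond to the minimizers of (\ref{eq:f}).

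\begin{theorem}
\label{th:class}
If $\Gamma$ satisfies none of {\rm(i)}, {\rm(ii)}, {\rm(iii)}, then uniqueness of the optimal
solution of a $\Gamma$-program is {\class}-complete in the senses {\rm(R)}, {\rm(N)} and {\rm(D)}.
In all other cases it lies in coNP.
\qed
\end{theorem}

We close with two comments on the assumption in Theorem~\ref{th:det}.
First, if Hypothesis~\ref{hy:hard} is assumed only for $T(n)=2^n$, then the first stage of
Lemma~\ref{le:list} still gives a reduction with logarithmically many bits of advice, namely an
argument that $\Gen$ maps outside $Z_s$.
We do not know whether this weaker assumption suffices without advice.

Secondly, removing the assumption altogether would settle an open question on counting classes.
Let $N_j$ be the number of feasible solutions of value at least $j$ in a bounded program.
The optimum is unique if and only if $\prod_{j=0}^W(N_j-1)=0$.
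This product is a GapP function \cite{FFK}, and so uniqueness lies in $\mathrm{C}_=\mathrm{P}$.
Consequently even NP-hardness of the unique maximum clique problem under deterministic many-one
reductions would imply $\mathrm{NP}\subseteq\mathrm{C}_=\mathrm{P}$, an inclusion that is not known
to hold unconditionally.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
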